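# Prototype Classification: A Short Proof from Distances

Claude

*Autonomous unpublished manuscript*

Graf, Bousquet, Rätsch, and Schölkopf (2009) showed that a linear classifier with five natural invariances is a generalized prototype classifier. We give a short, self-contained proof of their theorem. The idea is to expand the signed distance from a test pattern to the separating hyperplane in the squared distances from that pattern to the training patterns. This expansion involves only ratios of lengths, so unitary transformations, translations, and scalings leave it unchanged. Its shortest coefficient vector then has all the required symmetries, and multiplying out the squares gives the normal vector, the zero-sum constraint, and the offset together. The proof holds in any real inner product space, and it supplies a sign missing from the original statement. We also recover the two relations that link the mean-of-class classifier to soft margin classifiers and to the support vector machine.

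## 1 Introduction

One of the oldest ways to separate two classes of patterns is to represent each class by its mean and assign a new pattern to the nearer one (Reed, 1972). Graf et al. (2009) showed that this picture extends to every linear classifier that is invariant to unitary transformations, translations, scalings, permutations of the examples, and label inversion. The means are replaced by convex combinations of the data, and the threshold is allowed to shift. Their framework rests on their proposition 1, which expands the normal vector in the training patterns with coefficients that sum to zero and respect the invariances.

Expansions of this kind have been derived from symmetry in several settings. The link between rotation invariance and weight vectors in the span of the data appears in work on online learning (Kivinen, Warmuth, & Auer, 1997) and in the characterization of kernelizable algorithms (Warmuth, Kotłowski, & Zhou, 2012). Graf et al. first determine how the normal vector and the offset change under unitary maps and deduce an expansion. They then determine how both change under translations, correct the coefficients by centering, and finally turn to labels and permutations.

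The closest later treatment we know is that of Villar, Hogg, Storey-Fisher, Yao, and Blum-Smith (2021), for equivariant vector functions on $\mathbb{R}^d$. It too takes one group at a time: dependence on the Gram matrix (their lemma 1), membership in the span (lemma 3), invariant coefficients (proposition 4), translations (lemma 6 and proposition 7), and permutations (proposition 10). To reach the theorem on classifiers from there, one must still combine these steps and account for scaling, labels, and the offset.

We replace this sequence by one identity between distances, whose coefficients are chosen once and need no centering or symmetrizing. The ingredients are known. The reflection that removes the component orthogonal to the data is the affine version of the one in lemma 3 of Villar et al., and a related argument is used by Graf et al. The exchange of inner products for squared distances under a zero-sum constraint is familiar from kernel methods (Schölkopf, 2000). Turning an equivariant vector into an invariant scalar by adding an argument is standard in invariant theory (Blum-Smith & Villar, 2022), and so is using a point of least norm to make a symmetric choice. Our contribution is to combine them so that the group-by-group analysis is no longer needed.

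We first state the representation theorem, then deduce the prototype form and the two relations between classifiers. Propositions 1 to 5 are numbered as in Graf et al. The main proof is in appendix A and relies on none of the cited results.

## 2 Linear Classifiers and Their Invariances

In this section, we fix the notation and state the main result. Let $\mathcal{X}$ be a real inner product space of any dimension, with inner product $x^t x'$. A data set $\mathcal{D}=\{x_i,y_i\}_{i=1}^n$ consists of patterns $x_i\in\mathcal{X}$ and labels $y_i=\pm1$. The two classes have sizes $n_\pm\ge1$, and the Gram matrix is $K_{ij}=x_i^tx_j$.

A linear classifier assigns to $\mathcal{D}$ a decision function $g_{\mathcal{D}}(x)=\operatorname{sign}(w^tx+b)$. When $w\ne0$, the zeros of $g_{\mathcal{D}}$ form the *separating hyperplane* (SH), and the signed distance to it is

$$\delta_{\mathcal{D}}(x)=\frac{w^tx+b}{\|w\|}=g_{\mathcal{D}}(x)\,\operatorname{dist}\big(x,\{g_{\mathcal{D}}=0\}\big).\tag{2.1}$$

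We drop the subscript when the data set is clear. A *similarity* is a composition $T$ of unitary transformations (reflections included), translations, and scalings by positive factors. It multiplies all distances by a number $s>0$, its ratio. We write $T\mathcal{D}=\{Tx_i,y_i\}_{i=1}^n$.

**Definition 1 (invariant classifier).** *A linear classifier is invariant if it has the following properties:*

- ***Unitary transformation, translation, and scaling.*** *For every similarity $T$ and every $x$, we have $g_{T\mathcal{D}}(Tx)=g_{\mathcal{D}}(x)$.*
- ***Permutation.*** *Reordering the examples does not change $g$.*
- ***Label inversion.*** *Negating all the labels negates $g$.*

Only the predicted class has to be invariant, so classifiers whose real-valued output is invariant are covered as well. The classifier may be defined on any family of data sets closed under these operations, such as the linearly separable ones.

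We describe the shape of the data by the diameter $r=\max_{i,j}\|x_i-x_j\|$ and the relative squared distances

$$\Delta_{ij}=\frac{\|x_i-x_j\|^2}{r^2}=\frac{K_{ii}+K_{jj}-2K_{ij}}{\max_{k,l}\,(K_{kk}+K_{ll}-2K_{kl})},\tag{2.2}$$

with $\Delta=0$ if $r=0$. The matrix $\Delta$ involves only the relative values of the inner products: it is unchanged when they are all multiplied by a positive number or all shifted by a constant. The main result is proved in appendix A:

**Proposition 1.** *Whenever an invariant linear classifier returns a SH, its decision function has a canonical representation*

$$g(x)=\operatorname{sign}\Big(\sum_i y_i\alpha_i\,x_i^tx+b\Big),\qquad \sum_i y_i\alpha_i=0,\qquad \sum_i|\alpha_i|=2,\tag{2.3}$$

*in which $\alpha$ is a function of $\Delta$ and the products $y_iy_j$ alone, and $b$ is a function of $K$ and the labels alone.*

*If the patterns are equidistant, in particular if $K=\lambda I$ with $\lambda>0$, then $\alpha_i=\varepsilon/n_{y_i}$ with a common sign $\varepsilon=\pm1$. We have $\varepsilon=1$ exactly when $\delta$ is larger on the positive examples than on the negative ones.*

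We call the classifier *correctly oriented* when $\varepsilon=1$. Graf et al. state the last clause without $\varepsilon$, but invariance cannot determine this sign. The negative of the mean-of-class classifier is invariant too, and on orthonormal patterns its only canonical coefficients are $-1/n_{y_i}$.

The restriction to hyperplanes is implicit in their setting, and nothing is lost by it. For a constant $g$, equation 2.3 requires a nonzero $\gamma$ with $\sum_i\gamma_i=0$ and $\sum_i\gamma_ix_i=0$, so it fails for affinely independent patterns. When such a $\gamma$ exists, the representation is trivial. One fixes a $\gamma$ with $\sum_i|\gamma_i|=2$ for each $\Delta$, as lemma 1 in appendix A permits, and takes $\alpha_i=y_1y_i\gamma_i$ and $b=g$.

Next we fix the labels and regard $\alpha$ as a function of $K$, with $\mathcal{X}$ of dimension at least $n$. For positive definite $K$, the patterns are linearly independent, so the canonical coefficients are unique. The following consequence is proved in appendix B:

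**Proposition 2.** *Suppose that the canonical coefficients of an invariant linear classifier are defined near $K=I$ and continuous at $I$. Then for every Gram matrix $K$, we have $\alpha_i(K+I/C)\to\varepsilon/n_{y_i}$ as $C\to0^+$.*

## 3 From Invariance to Prototypes

The two constraints in equation 2.3 have a geometric meaning, which Graf et al. express through the following notion.

**Definition 2 (generalized prototype classifier).** *A classifier is a generalized prototype classifier if*

$$g(x)=\operatorname{sign}\big(\|x-p_-\|^2-\|x-p_+\|^2+S\big)\tag{3.1}$$

*for a shift $S\in\mathbb{R}$ and prototypes $p_\pm$ that are convex combinations of two disjoint sets of examples.*

**Proposition 3.** *An invariant classifier returning a SH is a generalized prototype classifier, with*

$$p_\pm=\sum_{i:\ \pm y_i\alpha_i>0}|\alpha_i|\,x_i,\qquad S=2b+\|p_+\|^2-\|p_-\|^2.\tag{3.2}$$

**Proof.** The numbers $y_i\alpha_i$ sum to 0 and their absolute values sum to 2. Hence the positive ones sum to $1$ and the negative ones to $-1$, so $p_\pm$ are convex combinations of disjoint sets of examples. Their difference is $\sum_iy_i\alpha_ix_i$, and the argument of the sign in equation 3.1 equals $2\big((p_+-p_-)^tx+b\big)$. ∎

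## 4 Two Relations Between Classifiers

We now recover the results of Graf et al. that connect the mean-of-class classifier with margin classifiers.

**4.1 The Limit of Soft Margin Classifiers.** A soft margin version of a classifier is obtained by training it on the patterns $(x_i,e_i/\sqrt C)\in\mathcal{X}\oplus\mathbb{R}^n$, where $e_i$ is the $i$th unit vector, and then discarding the added coordinates. These patterns have Gram matrix $K+I/C$, so proposition 2 and equation 3.2 give:

**Proposition 4.** *For a correctly oriented classifier satisfying the assumptions of proposition 2, the soft margin prototypes converge to the class means $m_\pm$ as $C\to0^+$, and the canonical normal vector converges to $m_+-m_-$.*

As in the original proof, the convergence concerns the coefficients, and it does not extend to the offset. Indeed, the mean-of-class classifier itself, trained on the extended patterns, has

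$$b=\frac{\|m_-\|^2-\|m_+\|^2}{2}+\frac1{2C}\Big(\frac1{n_-}-\frac1{n_+}\Big),$$

which diverges unless $n_+=n_-$.

**4.2 Boosting and the Support Vector Machine.** Let $\mathcal{F}$ be the convex hull of the functions $w^tx+b$ with $\|w\|=1$. The boosting problem of Graf et al. is to maximize the margin $\rho(f)=\min_iy_if(x_i)$ over $\mathcal{F}$. The hard margin support vector machine (SVM) minimizes $\|w\|$ over the functions $f(x)=w^tx+b$ with $\rho(f)\ge1$. Graf et al. relate the two problems by the minimax theorem, but the textbook rescaling of the margin (Schölkopf & Smola, 2002) is enough.

**Proposition 5.** *On linearly separable data, the boosting problem and the hard margin SVM have the same solutions up to a positive factor.*

**Proof.** Let $f^*$ be any SVM solution, and let $\mu$ be the norm of its normal vector. Both classes are present, so $\mu>0$. Then $f^*/\mu$ lies in $\mathcal{F}$ and has margin at least $1/\mu$.

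Conversely, let $f(x)=w^tx+b$ in $\mathcal{F}$ have margin $\rho\ge1/\mu$. The triangle inequality gives $\|w\|\le1$, and $f/\rho$ is feasible for the SVM, so

$$\mu\le\|w\|/\rho\le1/\rho\le\mu.$$

Thus $\rho=1/\mu$ is the largest margin, and $f/\rho$ solves the SVM. ∎

## 5 Discussion

We obtained the prototype representation by studying the signed distance to the SH in place of its normal vector and offset. Those two parameters transform differently under each kind of similarity, which is why earlier arguments treat the groups in turn. A ratio of lengths does not transform at all. The constraint $\sum_iy_i\alpha_i=0$, previously arranged by centering, now just says that an affine function has no quadratic term.

The proof also shows what each assumption contributes. The existence of prototypes needs only invariance to reflections that fix the data. The other similarities and label inversion restrict what the coefficients can depend on. Permutation invariance is needed only to identify the coefficients for equidistant patterns. An algorithm that depends on the order of the examples therefore still has a prototype form, provided it has the other invariances.

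## Appendix A: Proof of Proposition 1

We use one classical fact of Euclidean geometry, and include its usual proof by reflections.

**Lemma 1 (matching two lists).** *If $\|u'_i-u'_j\|=s\|u_i-u_j\|$ for all $i,j\le m$ and some $s>0$, then a similarity of ratio $s$ sends every $u_i$ to $u'_i$.*

**Proof.** After scaling the first list, we may assume $s=1$. Let $k$ be the first index with $u_k\ne u'_k$. Let $c$ be the midpoint of these two points and $e$ a unit vector along their difference. The reflection $x\mapsto x-2\big((x-c)^te\big)e$ is a unitary map followed by a translation. It sends $u_k$ to $u'_k$ and fixes every point equidistant from the two, which includes $u_i=u'_i$ for $i<k$. Apply it to the first list and repeat. ∎

By equation 2.1 and invariance, a similarity of ratio $s$ satisfies

$$\delta_{T\mathcal{D}}(Tx)=s\,\delta_{\mathcal{D}}(x).\tag{A.1}$$

The proof of proposition 1 consists in solving the identity

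$$\frac{\delta(x)}{r}=\theta-\sum_i y_ia_i\,\frac{\|x-x_i\|^2}{r^2}\qquad\text{for all }x\in\mathcal{X}\tag{A.2}$$

for $a\in\mathbb{R}^n$ and a constant $\theta$.

**A solution exists.** Let $V$ be the span of the differences $x_i-x_1$, and let $v$ be the component of $w$ orthogonal to this finite-dimensional space. Each $x_i$ is equidistant from $x_1+v$ and $x_1-v$. By lemma 1, a similarity of ratio 1 fixes the data and sends the first of these points to the second. Equation A.1 gives $\delta(x_1+v)=\delta(x_1-v)$, that is, $0=w^tv=\|v\|^2$. Thus $w\in V$, and $r>0$ because $w\ne0$. Since $2(x_i-x_1)^tx$ differs from $\|x-x_1\|^2-\|x-x_i\|^2$ by a constant, equation A.2 has a solution.

**Take the shortest solution.** The vectors $a$ that satisfy equation A.2 for some $\theta$ form a nonempty affine subspace of $\mathbb{R}^n$. Let $a$ be its unique point of least Euclidean norm, and $\theta$ the corresponding constant.

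A similarity, applied to the data and to $x$, changes none of the ratios in equation A.2, so it changes neither $a$ nor $\theta$. By lemma 1, both are therefore functions of $\Delta$ and the labels. Label inversion negates $\delta$ and every $y_i$, so the same vectors solve the identity, with the opposite constant. The products $y_iy_j$ determine the labels up to inversion, so $a$ is a function of $\Delta$ and these products. Finally, reordering the examples only reorders the sum, and hence reorders the entries of $a$ in the same way.

**Expand the squares.** Multiplying equation A.2 by $r^2$ gives

$$r\,\delta(x)=-\Big(\sum_iy_ia_i\Big)\|x\|^2+2\sum_iy_ia_i\,x_i^tx+\theta r^2-\sum_iy_ia_iK_{ii}.$$

The left side is affine and not constant, so $\sum_iy_ia_i=0$ and $N=\sum_i|a_i|>0$. Dividing by $N$ yields equation 2.3 with

$$\alpha=\frac{2a}{N},\qquad b=\frac{\theta r^2-\sum_iy_ia_iK_{ii}}{N}.$$

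These depend on the data as claimed, since $K$ determines $r$ and $\Delta$.

**Equidistant patterns.** Exchanging two examples of the same class exchanges their coefficients, but it changes neither $\Delta$ nor the labels. Hence $\alpha$ takes a single value $\alpha_\pm$ on each class. The constraints read $n_+\alpha_+=n_-\alpha_-$ and $n_+|\alpha_+|+n_-|\alpha_-|=2$, so $n_+\alpha_+=n_-\alpha_-=\varepsilon\in\{-1,1\}$. At $x=x_i$, equation A.2 becomes $\delta(x_i)/r=\theta+y_ia_i$. Thus $\delta$ is larger on the positive class exactly when $\varepsilon=1$. ∎

## Appendix B: Proof of Proposition 2

The matrices $K+I/C$ and $I+CK$ are proportional, so they have the same $\Delta$. By proposition 1 and continuity,

$$\alpha_i(K+I/C)=\alpha_i(I+CK)\longrightarrow\alpha_i(I)=\varepsilon/n_{y_i}.\qquad∎$$
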